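# Convex Operators into Weakly Sequentially Complete Spaces with a Closed Normal Cone: A Short Proof of Directional Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex operator from a linear space into a weakly sequentially complete Banach space, ordered by a closed normal cone $K$, has one-sided directional derivatives in norm. We give a short proof of this known theorem whose only tool is the separation of a point from a closed convex set. It needs neither Krein's decomposition of functionals nor any theorem on unconditional convergence. When the domain is normed and $K$ has interior points, we also recover the description of the cone of decrease directions for operators that are continuous or $K$-bounded from above.

**Key words:** Vector optimization, convex operator, directional derivative, normal cone, decrease direction

**AMS Subject Classification:** 90C29, 90C48, 46B40

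## 1. Introduction

Optimality conditions for convex problems rest on the directional derivative. For a real function it exists because the difference quotients are monotone and bounded. In vector optimization the quotients lie in an ordered Banach space $Y$, where these two properties do not guarantee convergence. Conditions that do have been studied by Valadier [1], Borwein [2] and Németh [3].

The main result of Topchishvili, Maisuradze and Ehrgott [4, Theorem 1] is that the derivative exists when $Y$ is weakly sequentially complete and the ordering cone $K$ is closed and normal. Bednarczuk and Leśniewski [5, Remark 4.3] trace this statement back to [1]. We know of two ways to prove it.

The first is followed in [4] and [5]. One shows that the quotients converge under each positive functional, and passes to all functionals by Krein's theorem $Y^*=K^*-K^*$. A lemma of Dini type then turns weak convergence into norm convergence (for such lemmas see [6, V.4.3] and [7, Section 4]).

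The second regards the increments of the quotients as a series with bounded subsums. That series converges by the Orlicz–Pettis theorem, or by the theorem of Bessaga and Pełczyński [8] on spaces not containing $c_0$. This is the circle of ideas of McArthur's theorem [9] that closed normal cones in such spaces are regular.

Our observation is that the elementary beginning of the second proof can be joined to the elementary end of the first. Bounded subsums give a weak limit, so Krein's theorem is not needed. Convexity gives norm convergence, so the theorems on series are not needed. Both ideas are classical, and we claim only the resulting simplification. The dual cone does not appear in the proof, and the Dini lemma reduces to the remark that the eventual upper bounds of the quotients form a convex set.

Section 2 collects three standard facts, with proofs. Section 3 proves the main theorem. Sections 4 and 5 derive the other two theorems of [4], on decrease directions and on $K$-bounded operators.

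Throughout, all spaces are real.

## 2. Basic Notions and Facts

Let $Y$ be a Banach space and $K\subset Y$ a convex cone containing $0$. We write $u\le v$ for $v-u\in K$. The space $Y$ is *weakly sequentially complete* if a sequence $(y_n)$ has a weak limit whenever $f(y_n)$ converges for every $f\in Y^*$. This is the sense in which "weakly complete" is used in [4].

**Definition 1.** The cone $K$ is *normal* if there is $\delta>0$ such that $\|u+w\|\ge\delta$ for all unit vectors $u,w\in K$.

In [4], "nonzero norms" is printed where unit norms are meant. That paper also requires normal cones to have interior points, which we assume only in Section 4.

**Lemma 1.** *If $K$ is normal, there is $c>0$ such that*
$$0\le u\le v\quad\Longrightarrow\quad\|u\|\le c\|v\|. \tag{1}$$

**Proof.** Put $c=\max(1,2/\delta)$ and $w=v-u$. The cases $u=0$ and $w=0$ are trivial. Otherwise
$$\delta\|u\|\le\Big\|u+\frac{\|u\|}{\|w\|}w\Big\|\le\|v\|+\big|\|u\|-\|w\|\big|\le2\|v\|.$$
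q.e.d.

**Lemma 2 (Mazur).** *If $y_n\to y$ weakly and a convex set $A\subset Y$ contains $y_n$ for all large $n$, then $y$ lies in the norm closure of $A$.*

**Proof.** Otherwise the Hahn–Banach separation theorem gives $f\in Y^*$ with $f(y)>\sup_A f$, contradicting $f(y_n)\to f(y)$. q.e.d.

**Definition 2.** An operator $F$ from a linear space $X$ to $Y$ is *convex* if
$$F(\lambda x+(1-\lambda)x')\le\lambda F(x)+(1-\lambda)F(x')\qquad(x,x'\in X,\ 0\le\lambda\le1).$$

Given $x_0\in X$, we put
$$Q(t,h)=\frac{F(x_0+th)-F(x_0)}{t}\qquad(t\ne0,\ h\in X).$$

**Lemma 3.** *If $F$ is convex, then*
$$Q(-1,h)\le Q(s,h)\le Q(t,h)\qquad(0<s\le t,\ h\in X). \tag{2}$$

**Proof.** Apply Definition 2 to the combinations
$$x_0=\tfrac{1}{1+s}(x_0+sh)+\tfrac{s}{1+s}(x_0-h),\qquad x_0+sh=\tfrac st(x_0+th)+\big(1-\tfrac st\big)x_0,$$
and rearrange. q.e.d.

## 3. Existence of the Directional Derivative

**Theorem 1.** *Let $X$ be a linear space, $Y$ a weakly sequentially complete Banach space ordered by a closed normal cone $K$, and $F:X\to Y$ a convex operator. Then for all $x_0,h\in X$ the limit*
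$$F'(x_0,h)=\lim_{t\to+0}\frac{F(x_0+th)-F(x_0)}{t}$$
*exists in the norm of $Y$.*

**Proof.** Write $q(t)=Q(t,h)$, $y_n=q(1/n)$ and $b=q(1)-q(-1)$. By (2), the increments $d_n=y_n-y_{n+1}$ belong to $K$, and for every $I\subset\{1,\dots,N\}$,
$$0\le\sum_{n\in I}d_n\le y_1-y_{N+1}\le b.$$
By (1), all these sums have norm at most $c\|b\|$. Given $f\in Y^*$, group the $d_n$ by the sign of $f(d_n)$ to obtain
$$\sum_{n=1}^\infty|f(y_n)-f(y_{n+1})|\le2c\|f\|\,\|b\|.$$
So $f(y_n)$ converges for every $f$, and $(y_n)$ has a weak limit $y$.

For each $t>0$, the closed convex set $q(t)-K$ contains $y_n$ whenever $n\ge1/t$. Hence $y\le q(t)$ by Lemma 2.

The set
$$A=\{v\in Y:\ q(t)\le v\text{ for all sufficiently small }t>0\}$$
is convex, and by (2) it contains every $y_n$. Given $\varepsilon>0$, Lemma 2 therefore provides $v\in A$ with $\|v-y\|<\varepsilon$. For all sufficiently small $t>0$,
$$0\le q(t)-y\le v-y,$$
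and (1) gives $\|q(t)-y\|\le c\varepsilon$. q.e.d.

**Corollary 1.** *Under the assumptions of Theorem 1, $F'(x_0,h)\le Q(t,h)$ for all $t>0$. In particular, $F'(x_0,h)\le F(x_0+h)-F(x_0)$.*

**Proof.** This is the inequality $y\le q(t)$ obtained above. q.e.d.

## 4. Description of the Cone of Decrease Directions

In this section $X$ is normed, $K$ is closed, and $\operatorname{int}K\ne\emptyset$. We write $u\ll v$ for $v-u\in\operatorname{int}K$. The interior of $K$ is convex and stable under positive multiples. Since $K+\operatorname{int}K\subset\operatorname{int}K$, the relations $u\le v\ll0$ imply $u\ll0$.

**Definition 3.** A vector $h\in X$ is a *decrease direction* of $F$ at $x_0$ if there are $\tau>0$, $p\ll0$ and a neighbourhood $U$ of $h$ such that
$$Q(t,k)\le p\qquad(0<t<\tau,\ k\in U). \tag{3}$$
The set of these directions is denoted by $K(F,x_0)$.

In [4], inequality (3) is tested against all functionals nonnegative on $K$. This is equivalent by the separation theorem, since $K$ is closed and convex. The definition printed there has $p\in\operatorname{int}K$, but the proof uses $p\in-\operatorname{int}K$. The example $F=0$ shows that the latter is the intended sign.

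**Theorem 2.** *Let $X$ be a normed space, $Y$ a weakly sequentially complete Banach space ordered by a closed normal cone $K$ with nonempty interior, and $F:X\to Y$ a continuous convex operator. Then for every $x_0\in X$ the set $K(F,x_0)$ is a convex cone, and*
$$K(F,x_0)=\{h\in X:\ F'(x_0,h)\in-\operatorname{int}K\}.$$

**Proof.** We show that the following are equivalent:

(a) $h\in K(F,x_0)$;

(b) $F'(x_0,h)\ll0$;

(c) $Q(\tau,h)\ll0$ for some $\tau>0$.

If (a) holds, then $F'(x_0,h)\le Q(t,h)\le p\ll0$ for small $t>0$ by Corollary 1, which gives (b). Theorem 1 shows that (b) implies (c), because $-\operatorname{int}K$ is open.

Assume (c) and put $p=\frac12Q(\tau,h)$, so that $Q(\tau,h)\ll p\ll0$. By continuity, $U=\{k:Q(\tau,k)\ll p\}$ is a neighbourhood of $h$. For $k\in U$ and $0<t<\tau$, (2) gives $Q(t,k)\le Q(\tau,k)\le p$. This is (a).

Condition (c) is stable under positive multiples, since $Q(\tau/\lambda,\lambda h)=\lambda Q(\tau,h)$ for $\lambda>0$. If $h_1$ and $h_2$ satisfy (c), then by (2) they do so with a common $\tau$. For $0\le\lambda\le1$, convexity of $F$ then gives
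$$Q(\tau,\lambda h_1+(1-\lambda)h_2)\le\lambda Q(\tau,h_1)+(1-\lambda)Q(\tau,h_2)\ll0.$$
Thus $K(F,x_0)$ is a convex cone. q.e.d.

## 5. Operators $K$-Bounded from Above

An operator $F$ on a normed space is *$K$-bounded from above* if the image of every bounded set has an upper bound in $Y$. The usual argument for real convex functions, in the form of inequality (2), gives the last theorem of [4].

**Theorem 3.** *Let $X$ be a normed space and $Y$ a Banach space ordered by a normal cone $K$. If $F:X\to Y$ is convex and $K$-bounded from above, then $F$ is continuous.*

**Proof.** Fix $x_0$ and choose $z\in Y$ with $Q(1,h)\le z$ for all unit vectors $h$. For such $h$ and $0<t\le1$, (2) gives
$$-z\le-Q(1,-h)=Q(-1,h)\le Q(t,h)\le z.$$
Applying (1) to $0\le Q(t,h)+z\le2z$, we obtain
$$\|F(x_0+th)-F(x_0)\|\le(2c+1)\|z\|\,t.$$
Hence $F$ is continuous at $x_0$. q.e.d.

Consequently Theorem 2 remains true with $K$-boundedness from above in place of continuity.

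## 6. Conclusions

We have proved the three theorems of [4] under their original assumptions, using no tool beyond the separation theorem. In a weakly sequentially complete Banach space with a closed normal cone, directional differentiability of convex operators follows from one estimate on sums of increments and two applications of Mazur's lemma.

The same argument applies to any decreasing sequence that is bounded below in such a space. Regularity of the cone is therefore a consequence of the assumptions of Theorem 1, in agreement with [9].

## References

1. Valadier, M., Sous-Différentiabilité de Fonctions Convexes à Valeurs dans un Espace Vectoriel Ordonné, Mathematica Scandinavica, Vol. 30, 1972, pp. 65-74.
2. Borwein, J.M., Continuity and Differentiability Properties of Convex Operators, Proceedings of the London Mathematical Society (3), Vol. 44, 1982, pp. 420-444.
3. Németh, A.B., On the Subdifferentiability of Convex Operators, Journal of the London Mathematical Society (2), Vol. 34, 1986, pp. 552-558.
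4. Topchishvili, A.L., Maisuradze, V.G., and Ehrgott, M., Convex Operators in Vector Optimization: Directional Derivatives and the Cone of Decrease Directions, Preprint, University of Kaiserslautern.
5. Bednarczuk, E., and Leśniewski, K., On the Existence of Directional Derivatives for Strongly Cone-Paraconvex Mappings, arXiv:1708.06654, 2017.
6. Schaefer, H.H., Topological Vector Spaces, Springer, New York, 1971.
7. Glück, J., Increasing Sequences in Ordered Banach Spaces – New Theorems and Open Problems, arXiv:2409.19768, 2024.
8. Bessaga, C., and Pełczyński, A., On Bases and Unconditional Convergence of Series in Banach Spaces, Studia Mathematica, Vol. 17, 1958, pp. 151-164.
9. McArthur, C.W., In What Spaces Is Every Closed Normal Cone Regular?, Proceedings of the Edinburgh Mathematical Society (2), Vol. 17, 1970, pp. 121-125.
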